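# Exact medians can be audited: Simulatable auditing of rank queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *rank query* names a set of individuals and asks for the $k$th smallest of their private values. Kenthapadi, Mishra and Nissim left the simulatable auditing of such queries open. We treat $n$ values drawn independently from one continuous distribution, and query sets of size $\Omega(n)$.

For every small fixed $\alpha>0$ we give a deterministic, polynomial-time, simulatable auditor. Against any adaptive attacker, except with probability $n^{-\omega(1)}$, it keeps the posterior of every value within total variation distance $n^{-\alpha/5}$ of its prior. On uniformly random sets it answers, with high probability, all of $n^{1/2-2\alpha}$ medians, $\sqrt k\,n^{-2\alpha}$ queries of a fixed rank $k\le n/5$, or $n^{1-2\alpha}$ queries with randomly spread ranks. Each bound is optimal up to a factor $O(n^{2\alpha}\log n)$, even among inefficient and non-simulatable auditors. In the first two regimes the auditor need not know the distribution, at the price of a polynomially small failure probability.

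*Keywords:* Auditing; Order statistics; Probabilistic compromise

"*The median isn't the message.*"
[Stephen Jay Gould]

## 1. Introduction

A data set holds a private real number $x_i$ for each of $n$ individuals. The *rank query* $(S,k)$ asks for the $k$th smallest value among $\{x_i:i\in S\}$. Median incomes and salary percentiles are examples. Queries arrive one at a time, and an *auditor* must either answer each exactly or deny it.

Kenthapadi, Mishra and Nissim [12] showed that a denial can itself be a breach. They proposed *simulatable* auditors, whose decisions use only what the attacker has already seen, and constructed them for `sum` and `max`. The $k$th ranked element is one of the query classes they left open.

Rank queries are dangerous for two reasons. First, every answer is somebody's private value. If two sets share only Alice and have the same median, then that median is almost surely Alice's value. Second, every answer certifies an exact count: precisely $k$ members of $S$ lie at or below it. Exact counts can leak through integer relations that real linear algebra does not detect. The data sets consistent with these counts do not form a convex set, so the sampling algorithm used for sums in [12] does not apply.

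We show that polynomially many heavily overlapping rank queries can nevertheless be answered safely, and we determine the exponent for random workloads.

### 1.1. Contributions

Throughout, the values are independent draws from a common continuous distribution, and the results are asymptotic in $n$.

Our main contribution is a simulatable auditor for rank queries on sets of linear size (Theorem 4.1). It checks the number and ranks of the queries, one eigenvalue, the overlaps of a bounded number of sets at a time, and the spacing of the previous answers. It never computes a posterior. It protects every individual, and every group of at most $\log_2 n$ individuals, against computationally unbounded adaptive attackers.

We then show that its utility on uniformly random sets is nearly optimal (Theorem 4.3 and Proposition 3.1). With high probability:

| Rank requested | Our auditor answers all of | A value is disclosed by answering |
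|---|---|---|
| fixed $k\le n/5$ | $\sqrt k\,n^{-2\alpha}$ | $O(\sqrt k\log n)$ |
| median | $n^{1/2-2\alpha}$ | $O(\sqrt n\log n)$ |
| uniform in $[n/8,3n/8]$ | $n^{1-2\alpha}$ | $O(n\log n)$ |

Finally, we address the assumption in [12] that the auditor knows the distribution. For up to $\sqrt k\,n^{-2\alpha}$ queries whose ranks are at least $k$ from either end, the decisions can be made from the queries alone (Theorem 4.2). One auditor is then private for all continuous distributions.

The proof uses the fact that different answers certify counts at *different thresholds*. A small movement of one value crosses a single threshold and changes a single count. These movements supply a little independent noise to every count. That noise hides the discreteness of larger movements, which supply more noise, and so on through a bounded number of scales. What passes from scale to scale is a one-sided curvature bound on the likelihood. We show that such a bound implies privacy even for adaptively chosen queries.

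### 1.2. Overview of the paper

Section 2 discusses related work, and Section 3 gives two attacks. Section 4 presents the auditor and the theorems. Section 5 proves privacy, and Section 6 treats utility and unknown distributions. The multiscale argument is in Appendix A.

## 2. Related work

### 2.1. Online auditing

Early work on queries that return a stored value was mostly negative. Attacks on medians and related queries appear in Dobkin, Jones and Lipton [6], DeMillo, Dobkin and Lipton [4], and Reiss [16]. Chin [3] studied `sum`, `max` and `min` under classical compromise.

The closest works are [12], whose model we use, and Nabar et al. [14], who gave simulatable auditors for `max` and `min` under probabilistic compromise. We know of no earlier efficient auditor under this definition that provably answers polynomially many heavily overlapping median queries. Random subsets are the benchmark that Dinur and Nissim [5] used for sums.

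### 2.2. Privacy with and without noise

Differential privacy [10] needs no distributional assumption, and there are accurate private estimators of the median [9,15]. They do not return exact medians of distinct real values. Noiseless and distributional privacy [1,2,7] use the randomness of the data, as we do. Duan [7] gave spectral conditions for exact sums.

### 2.3. Techniques

Extracting fair bits from a random variable to prove local limit theorems is an idea of McDonald [13]. Distributing finite differences over the factors of a convolution is standard in that subject; see [17]. Our curvature step is a discrete, pointwise relative of Stam's inequality [18]. Using privacy to prevent adaptive queries from overfitting follows Dwork et al. [8].

## 3. Examples where exact answers leak information

### 3.1. Repeated answers

We consider three *random workloads*. The queries are independent, and each set $S$ is a uniformly random subset of $[n]$. The rank is one of the following:

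- a fixed $k\le n/5$;
- the median rank $\lceil |S|/2\rceil$;
- an independent uniform integer in $[n/8,3n/8]$.

The *width* $N$ of the workload is $\sqrt k$, $\sqrt n$ or $n$, respectively. We ignore the exponentially unlikely event that $S$ is too small for its rank.

Fix distinct data values. Each workload has two properties.

**(W1)** Every individual supplies the answer with probability $O(1/N)$.

**(W2)** Some individual supplies it with probability $\Omega(1/N)$. Given this event, each other individual belongs to $S$ with probability at most $2/3$.

For a fixed rank, the $r$th smallest individual supplies the answer with probability $\binom{r-1}{k-1}2^{-r}$. This is always $O(1/\sqrt k)$, and it is $\Omega(1/\sqrt k)$ at $r=2k$. There the conditional inclusion probabilities are $(k-1)/(2k-1)$ and $1/2$.

For the median, a member of $S$ supplies the answer when the number of members above it, minus the number below it, is $0$ or $1$. This difference is a shifted binomial with $n-1$ trials. For the middle individual, fixing one trial changes the probability by a factor $1+o(1)$.

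For a random rank, given $S$, at most one rank selects a given individual. If the middle individual belongs to $S$, its rank is in the permitted range with probability $1-o(1)$, even after one other membership is fixed.

**Proposition 3.1.** *For each random workload, the answers to $O(N\log n)$ queries determine some private value with probability $1-o(1)$.*

**Proof.** With a large enough constant, the individual in (W2) supplies at least $5\ln n$ answers with probability $1-o(1)$. The probability that someone else belongs to all the corresponding sets is at most $n(2/3)^{5\ln n}=o(1)$. The attacker intersects the sets that share an answer. Since the values are almost surely distinct, a singleton intersection identifies the owner. □

Thus an auditor of any kind that is breached with probability at most $\delta$ answers all these queries with probability at most $\delta+o(1)$.

### 3.2. Counts at a common threshold

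Choose $C+1$ random sets, and let one more set be the symmetric difference of all of them and $\{1\}$. Any $C+1$ of these $C+2$ sets are independent and uniform. Suppose the attacker learns how many members of each set lie below one common threshold. The parity of the total then reveals whether $x_1$ lies below it.

Tests on eigenvalues and on overlaps of $C+1$ sets do not detect this attack. Our auditor therefore also keeps the thresholds apart.

## 4. Simulatable auditing of rank queries

### 4.1. Privacy definition

We follow [12]. An auditor is *simulatable* if its decisions can be computed from the queries and the previous answers.

It is $(\lambda,\delta,\beta,T)$-*private* if, for every attacker, the following holds throughout $T$ rounds with probability at least $1-\delta$. For every $i$ and every interval of prior probability at least $\beta$, the posterior and prior probabilities that $x_i$ lies in the interval differ by at most a factor $1+\lambda$.

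### 4.2. The auditor

Fix constants $\alpha\in(0,1/2)$ and $\kappa\in(0,1)$ and an integer $C\ge1$. Put $g=n^\alpha$. The auditor also has an integer *depth* $k$, which may depend on $n$.

**Algorithm 1** (rank simulatable auditor). The input is the list of answered queries $(S_s,k_s)$ and answers $a_s$ for $s<t$, and a new query $(S_t,k_t)$. Answer if all four tests pass, and deny otherwise.

- **(A1)** $t\le k/g$ and $k\le k_t\le |S_t|+1-k$.
- **(A2)** The Gram matrix $(|S_s\cap S_{s'}|)_{s,s'\le t}$ has least eigenvalue at least $\kappa n$.
- **(A3)** In every choice of at most $C+1$ of $S_1,\dots,S_t$, each set has at least $\kappa n$ members outside the others. Moreover, the intersection of the chosen sets is empty or has at least $\kappa n$ members.
- **(A4)** No interval of prior probability at most $g/n$ contains more than $C$ of $a_1,\dots,a_{t-1}$, counted with multiplicity.

The algorithm is deterministic and simulatable. Given the distribution function at the previous answers, it runs in time $n^{O(C)}$.

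**Theorem 4.1.** *Fix $D>0$, and let $n$ be sufficiently large in terms of $\alpha,\kappa,C,D$. Let the values be independent with a common continuous distribution. For every adaptive attacker facing Algorithm 1, the following holds at all times with probability at least $1-n^{-D}$. For every $G\subseteq[n]$ with $|G|\le\log_2n$, the posterior of $(x_i)_{i\in G}$ is within total variation distance $n^{-\alpha/5}$ of its prior.*

*In particular, the auditor is $(\lambda,n^{-D},\beta,T)$-private for every $T$ whenever $\lambda\le1$ and $\lambda\beta\ge2n^{-\alpha/5}$.*

**Theorem 4.2.** *Replace (A4) by the test $t\le\sqrt k\,n^{-2\alpha}$. The resulting auditor uses neither the answers nor the distribution. For large $n$, independent values from any common continuous distribution, and every adaptive attacker, the total variation bound of Theorem 4.1 holds at all times with probability at least $1-n^{1-\alpha C/2}$.*

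**Theorem 4.3.** *Take $C\ge1/\alpha$ and $\kappa=2^{-C-2}$. Use depth $k$ for the fixed-rank workload and depth $\lfloor n/16\rfloor$ for the other two. With probability $1-o(1)$, Algorithm 1 answers all of the first $\lfloor Nn^{-2\alpha}\rfloor$ queries of a random workload of width $N$.*

## 5. Privacy of the auditor

We use two standard facts. The first follows from the matrix Freedman inequality [19].

**Fact 5.1.** *Let $X_1,X_2,\dots$ be a finite adapted sequence of positive semidefinite $t\times t$ matrices. Suppose $\|X_i\|\le\eta$ and $\sum_i\mathbb E_{i-1}X_i\preceq2I$ almost surely. Then $\|\sum_i(X_i-\mathbb E_{i-1}X_i)\|\le1/4$, except with probability $2t\,e^{-1/(70\eta)}$.*

**Fact 5.2** (Schur; see [11, Chapter 5]). *If $X,Y\succeq0$, their entrywise product is positive semidefinite and has norm at most $\|Y\|\max_iX_{ii}$.*

Applying the distribution function, we may assume the values are uniform on $[0,1]$. Fix the attacker's coins. A *history* is the list of answered queries with their answers. It determines the denials and the next answered query, so it suffices to study the posterior given a history.

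By (A4), **every history has at most $C+1$ answers in any interval of length $g/n$**.

We may assume $k\ge g$, since otherwise nothing is answered. Set
$$K=\lfloor n^{\alpha/16}\rfloor,\qquad \varepsilon=K^{-4},\qquad w_\ell=\frac{K^\ell g}{2n}.$$
Let $L$ be the largest integer with $w_L\le k/(2n)$. Then $L=O(1/\alpha)$, and every history has length $t<K^{L+1}$.

A large integer constant $R$ is chosen in Appendix A. Implicit constants may depend on $\alpha,\kappa,C,D,R$.

### 5.1. Hiding one bit in each value

The following randomness is used only in the analysis. Independently of the data, give each individual $j$:

- a uniformly random *half*, $U$ or $U'$;
- a uniformly random *label*, out of one label of level $0$ and $R^L$ labels of each level $1,\dots,L$;
- a fair bit $\xi_j$.

If $j$ has level $\ell$, put $b_j=x_j-(1-\xi_j)w_\ell \bmod 1$. Then $b_j$ is uniform and independent of $\xi_j$. The bit selects $x_j$ from the two *endpoints* $b_j$ and $b_j+w_\ell\bmod1$. The *frame* of $U$ consists of the labels and endpoints of its members.

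Fix a history $h$ of length $t$. An individual is *free* if neither of its endpoints is an answer. In an actual run, these are almost surely the individuals who hold no answer. Define vectors in $\mathbb Z^t$ by
$$\phi_j(x)_s=\mathbf 1[j\in S_s,\ x\le a_s],\qquad v_j=\phi_j(b_j)-\phi_j(b_j+w_\ell\bmod 1).$$
The *step* $v_j$ is the effect of $\xi_j$ on the counts. If $b_j<1-w_\ell$, then
$$(v_j)_s=\mathbf 1[j\in S_s,\ b_j\le a_s<b_j+w_\ell],$$
and $v_j$ has at most $(C+1)K^\ell$ ones.

For a label $\gamma$ of level $\ell\ge1$, let $V_\gamma=\sum v_jv_j^{\mathsf T}$. The sum is over the free members of $U$ with label $\gamma$ and $b_j<1-w_\ell$. For the label of level $0$, put $V_\gamma=gI$.

**Definition 5.1.** Let $c>0$ be a sufficiently small constant. The half $U$ is *good* for $h$ if the following hold.

- **(G1)** All answers lie in $[w_L,1-w_L]$.
- **(G2)** Take any $S_s$, remove any at most $C$ of the other sets, and take any interval of length $w_0$ in $[0,1]$. At least $cg$ free level-$0$ members of $U$ belong to the remaining set and have $b_j$ in the interval.
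- **(G3)** For all labels $\gamma$ of level $\ell\ge1$ and $\gamma'$ of level $\ell-1$,
$$cgK^\ell I\preceq V_\gamma\preceq c^{-1}K^2V_{\gamma'}.$$

Goodness of $U'$ is defined in the same way.

### 5.2. The smoothing lemma

Fix $t$, the halves, the frame of $U$, and the values in $U'$. Only the bits of $U$ remain random. Every answer is one of at most $2n$ *candidates*, which are almost surely distinct.

Let $\mathcal T$ be the set of length-$t$ histories with candidate answers that follow the attacker's and auditor's rules and for which $U$ is good. For $z\in\mathbb Z^t$, put
$$W_h(z)=\Pr_\xi\big[\text{for every }s,\ a_s\text{ is the }(k_s+z_s)\text{th smallest value in }S_s\big].$$
Thus $W_h(0)$ is the probability of $h$.

Let $\omega_h$ be the probability that each $a_s$ is held by a member of $S_s$, and discard histories with $\omega_h=0$. This event fixes exactly the bits of the non-free members of $U$. Hence
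$$W_h(z)=\omega_hP_h(y_h+z). \tag{1}$$
Here $P_h$ is the law of $\sum\xi_jv_j$ over the free members of $U$, and $y_h$ is $(k_s)_s$ minus all contributions to the counts that are already fixed. The values in $U'$ enter $y_h$ only through $-\sum_{j\in U'}\phi_j(x_j)$.

A vector is *elementary* for $h$ if it has the form
$$v_s=\mathbf 1[j\in S_s,\ a_s\in I,\ s\in J] \tag{2}$$
for an individual $j$, a real interval $I$, and an interval of indices $J$. Moving one value in $U'$ changes $y_h$ by plus or minus an elementary vector.

Call the state *flat* if, for all elementary $v,v'$ and all signs,
$$|P_h(y_h\pm v\pm v')-P_h(y_h)|\le6\varepsilon P_h(y_h).$$

**Lemma 5.3** (smoothing). *For a suitable constant $R$ and large $n$, each of the following subsets of $\mathcal T$ has total probability at most $n^{-D}$:*

1. *the histories whose state is not flat;*
2. *the histories with $W_h(0)>K^2k^{-1/2}\sum_{\nu\in\mathbb Z}W_h(\nu e_t)$.*

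The proof is in Appendix A.

### 5.3. Each half protects the other

An adaptive attacker might choose sets for which neither half is good. We show that while one half is good, the attacker knows too little about the other half to spoil it.

Three preliminary events hold with probability $1-n^{-\omega(1)}$.

- The halves are *balanced*. Each has Gram matrix at least $(\kappa n/4)I$, and each contains at least $\kappa n/4$ members of every set that (A3) certifies to be large. Indeed, the halves are independent of the history, so we may apply Chernoff bounds and Fact 5.1 with $\eta=t/(\kappa n)=O(1/g)$.
- All answers satisfy (G1), because they lie between the $k$th smallest and the $k$th largest of all the values.
- No interval of length $1/n$ contains more than $\ln^2n$ endpoints.

Now condition on $h$, the halves, and the frame of $U$. The answers that are not endpoints in $U$ are held in $U'$. For such an answer $a$, let
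$$H_a=U'\cap\bigcap_{s:a_s=a}S_s.$$
If the halves are balanced, then $|H_a|\ge\kappa n/4$.

By (1), the conditional law of the values in $U'$ has density proportional to $P_h(y_h)$. The reference measure is counting measure on assignments of these answers to distinct holders in the sets $H_a$, times Lebesgue measure on the other values.

The following *sweep* preserves this law.

1. For each distinct answer $a$ held in $U'$, choose $j\in H_a$ uniformly. If $j$ holds no answer, propose to exchange its value with that of the holder of $a$. Accept with probability equal to the ratio of the new density to the old, capped at $1$.
2. Redraw in turn the value of each non-holder in $U'$ from its conditional law, and give it a fresh label and bit.

The first phase consists of Metropolis steps and the second of Gibbs steps. Every intermediate state has the original distribution. By Lemma 5.3, the probability that $U$ is good and some state of the sweep is not flat is $O(n^{1-D})$.

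The *corrected sweep* agrees with the sweep until a state is not flat. From then on it accepts every proposed exchange and redraws values uniformly. For balanced halves it has two properties, each conditional on its past.

- **(S1)** In a first-phase step, the old holder keeps the answer with probability $O(\varepsilon+t/n)=O(\varepsilon)$. Any other individual receives it with probability at most $4/(\kappa n)$.
- **(S2)** In a second-phase step, the new value has density $1\pm O(\varepsilon)$. So does $b_j$, given the label.

**Lemma 5.4.** *The probability that $U$ is good at time $t$, another query is answered, and $U'$ is not good at time $t+1$ is $O(n^{1-D})$.*

**Proof.** The set $S_{t+1}$ is determined by the history at time $t$. We first prove estimates for every hypothetical next answer on a grid of mesh $1/n$ in $[w_L,1-w_L]$. These do not involve the actual next answer. By invariance, it therefore suffices to prove them for the output of the corrected sweep, with $U$ good and the halves balanced.

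*Holders.* Let $\sigma_j\in\{0,1\}^{t+1}$ be the membership vector of $j$, and let $M=\sum_{j\in U'}\sigma_j\sigma_j^{\mathsf T}$. By (S1), the conditional expectations of $\sigma_j\sigma_j^{\mathsf T}$ for the successive new holders sum to at most $O(\varepsilon)M$. Normalize by $M$ and apply Fact 5.1 with $\eta=O(1/g)$. With probability $1-n^{-\omega(1)}$, the non-holders have Gram matrix
$$M'\succeq M/2\succeq(\kappa n/8)I.$$

*Expected covariances.* Fix a hypothetical answer. Write $v_{j,\ell}(b)$ for the step that $j$ would have with level $\ell$ and $b_j=b$. Define
$$\Sigma_\ell=\sum_{\text{non-holders }j\in U'}\int_0^{1-w_\ell}v_{j,\ell}(b)\,v_{j,\ell}(b)^{\mathsf T}\,db .$$
For a fixed $b$, the sum of the integrands is the restriction of $M'$ to the answers in $[b,b+w_\ell)$. Each answer lies there for a set of $b$ of measure $w_\ell$. Hence
$$\Sigma_\ell\succeq(\kappa n/8)w_\ell I=\Omega(gK^\ell)I.$$
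An interval of length $w_\ell$ is a union of $K$ intervals of length $w_{\ell-1}$. By Cauchy–Schwarz,
$$\Sigma_\ell\preceq K^2\Sigma_{\ell-1},\qquad \Sigma_0\preceq(C+1)nw_0I=O(g)I.$$

*Concentration.* Let $\rho=\Omega(1)$ be the probability of a label. Steps of level $\ell$ have squared norm $O(K^\ell)$. By (S2) and Fact 5.1 with $\eta=O(1/g)$,
$$\tfrac14\rho\Sigma_\ell\preceq V_\gamma\preceq3\rho\Sigma_\ell$$
for all labels of positive level and all grid answers, with probability $1-n^{-\omega(1)}$.

Each set in (G2) has at least $\kappa n/8$ non-holders in $U'$. By (S2) and a Chernoff bound, $\Omega(g)$ of them have level $0$ and $b_j$ in any given interval of length $w_0/3$. A union bound over the sets and a grid of such intervals gives (G2), with slack in the constant.

*The actual answer.* Replace the nearest grid answer by the actual answer, and remove its holder. This changes $O(\ln^2n)$ steps. Each count in (G2) drops by at most one, and each $V_\gamma$ changes in norm by $O(K^\ell\ln^2n)=o(gK^\ell)$. So $U'$ is good if $c$ is small enough. □

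**Proof of Theorem 4.1.** Both halves are good at time $0$. Applying Lemma 5.4 to each half, both remain good at all times except with probability $O(n^{2-D})$.

Fix a time. Let $\mathcal F$ be the event that $U$ is not good, the halves are unbalanced, or the sweep differs from the corrected sweep. By Markov's inequality, $\Pr[\mathcal F\mid h]\le n^{-2}$ except with probability $O(n^{4-D})$.

Fix such an $h$ and a group $G$ with $|G|\le\log_2n$. The event $G\subseteq U'$ is independent of the data and the history, and has probability at least $1/n$. Condition on it. The values of $G$ after the sweep then have exactly their posterior distribution, and $\mathcal F$ has probability at most $1/n$.

In the corrected sweep, (S1) shows that a given individual ends the first phase as a holder with probability $O(\varepsilon)$. Otherwise, by (S2), its new value can be coupled with a fresh uniform value with error $O(\varepsilon)$. The posterior of $G$ is therefore within
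$$1/n+O(\varepsilon\log n)\le n^{-\alpha/5}$$
of its prior.

A union bound over times gives failure probability $O(n^{5-D})$. Since $D$ was arbitrary, the theorem follows. □

## 6. Utility and unknown distributions

### 6.1. Random workloads

**Proof of Theorem 4.3.** Let $m=\lfloor N/g^2\rfloor$. Tests (A1) and (A3) pass by Chernoff bounds. The expected Gram matrix is at least $(n/4)I$, so (A2) passes by Fact 5.1 with $\eta=4m/n$.

With probability $1-o(1)$, every interval of length $g/n$ contains at most $3g$ values. Given the data, the answers are independent. By (W1), the probability that some block of $3g$ consecutive values supplies more than $C$ answers is at most
$$n\cdot O(mg/N)^{C+1}=n\cdot O(1/g)^{C+1}=o(1).$$
So (A4) passes as well. □

### 6.2. Auditing without knowing the distribution

**Proof of Theorem 4.2.** Run Algorithm 1, stopping after $m=\lfloor\sqrt k/g^2\rfloor$ answers. Until (A4) fails, the two auditors produce the same histories and posteriors. It suffices to bound the probability that (A4) fails.

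Condition on the halves, the frame of $U$, and the values in $U'$. The events counted by $W_h(\nu e_t)$, for different $\nu$, are disjoint. Each implies that the first $t-1$ answers are those of $h$.

Lemmas 5.3(2) and 5.4 therefore give the following, except with probability $O(n^{2-D})$: every answer that occurs had conditional probability at most $K^2/\sqrt k$, given the earlier ones.

Choose at most $n$ intervals of length $2g/n$ so that every interval of length $g/n$ lies in one of them. By Section 5.3, we may assume that each contains $O(g\ln^2n)$ candidates. The probability that one of them receives $C+1$ answers, each of conditional probability at most $K^2/\sqrt k$, is at most
$$n\cdot O\!\left(\frac{m\,g\,K^2\ln^2n}{\sqrt k}\right)^{C+1}\le n^{1-\alpha(C+1)/2}.$$
Taking $D$ large and applying Theorem 4.1 completes the proof. □

## 7. Conclusions and future directions

For independent values from a continuous distribution, a simulatable polynomial-time auditor can answer almost as many random rank queries as any private auditor can. For medians the threshold exponent is $1/2$, and for randomly spread ranks it is $1$.

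The results have limits. The constants are large, the query sets must have linear size, and the attacker knows no private value in advance. The auditor also denies some harmless workloads, so it is not optimal on every instance. It would be interesting to replace the factor $n^{2\alpha}$ by a polylogarithm, to treat small overlapping sets, and to audit mixtures of ranks and sums.

## Appendix A. Proof of Lemma 5.3

### A.1. Shifting the ranks

A *rule* is a triple $(j,I,J)$ as in (2), viewed as a map from histories to elementary vectors. Since there are at most $2n$ candidates, there are $O(n^5)$ distinct rules. The zero vector and the unit vectors are elementary, and so is the restriction of an elementary vector to an interval of indices.

An elementary vector is *$\ell$-short* if it has at most $(C+1)K^\ell$ ones. Every elementary vector is $(L+1)$-short.

A *$d$-shift* is a map $z(h)=\sum_{i\le d}\nu_iv^{(i)}(h)$, where the $v^{(i)}$ are rules and the $\nu_i$ are integers with $|\nu_i|\le K^9$.

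**Lemma A.1.** *For constant $d$, every $d$-shift $z$, and every fixed $z_0\in\mathbb Z^t$,*
$$\sum_{h\in\mathcal T}W_h(z_0+z(h))=O(1).$$

**Proof.** Fix the bits. We count the histories whose shifted rank conditions hold, arranged as a tree of prefixes.

The endpoints of the $d$ real intervals divide the candidates into at most $2d+1$ cells. At a node the next query is fixed. The cell of the answer determines its shifted rank, and hence the answer itself. So a node has at most $2d+1$ children.

Two children have answers in different cells, and their ranks differ by at most $dK^9$. By (G2), every interval of length $2w_0=g/n$ contains at least $cg>dK^9$ values of the query set, whatever the bits are. The two answers are therefore within $g/n$ of each other, and so within $g/n$ of a cell boundary.

A history has at most $4d(C+1)$ answers that close to a boundary. Thus the tree has at most $(2d+1)^{4d(C+1)}$ leaves. Average over the bits. □

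### A.2. Negligible families

A *family* $F$ assigns a finitely supported function $F_h:\mathbb Z^t\to\mathbb R$ to each $h\in\mathcal T$. Operations on families act separately for each $h$. Write $T_zF(y)=F(y-z)$ and $\Delta_v=T_v-1$.

For a family $p$ of probability mass functions, define
$$\|F\|_{p,d}=\sup\big\{\langle\omega,|F|\rangle:\ \omega\ge0,\ \langle\omega,T_zp\rangle\le1\text{ for all }d\text{-shifts }z\big\},$$
where $\langle\omega,F\rangle=\sum_{h,y}\omega(h,y)F_h(y)$. This quantity is subadditive, increasing in $|F|$, and decreasing in $d$.

For a $d'$-shift $z$ and a family $q$ of probability mass functions,
$$\|p\|_{p,d}\le1,\qquad \|T_zF\|_{p,d+d'}\le\|F\|_{p,d},\qquad \|F*q\|_{p*q,d}\le\|F\|_{p,d}. \tag{3}$$
The last two inequalities follow by moving the translation or the convolution onto $\omega$.

Call $F$ *negligible for $p$* if $\|F\|_{p,d}=O(n^B\varepsilon^R)$ for constants $d$ and $B$, **where $B$ does not depend on $R$**. The letter $E$ denotes a nonnegative negligible family, which may change from line to line.

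A property of $(h,y)$ holds *almost everywhere* (a.e.) if $p$ times the indicator of its failure is negligible. For any absolute constant $b$, we have $E\le n^{-b}p$ a.e.

When a vector is chosen depending on $h$, we bound the error by summing over all rules. Each level of the argument uses an absolute number of such sums and other polynomial losses. Sums over $R$ factors cost only constants. Thus $B=O(L+1)$ throughout.

### A.3. Discrete derivatives

Let $\operatorname{lg}(X)=\sum_{r=1}^{R-1}(-1)^{r-1}X^r/r$. Define
$$\Lambda_v=\operatorname{lg}(\Delta_v),\qquad \partial_u=\sum_su_s\Lambda_{e_s}\quad(u\in\mathbb R^t).$$

Call $p$ *$\ell$-smooth* if, a.e., $|p(y\pm v)-p(y)|\le\varepsilon p(y)$ for all $\ell$-short $v$. If $\mathcal E$ is the exceptional set, then everywhere
$$|\Delta_{\pm v}\,p|\le2\varepsilon p+p\mathbf 1_{\mathcal E}+T_{\pm v}(p\mathbf 1_{\mathcal E}). \tag{4}$$
Indeed, the first term suffices if either of the two points is outside $\mathcal E$.

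**Lemma A.2.** *Let $p=p_1*\dots*p_R*q$, with every $p_i$ $\ell$-smooth. The following hold simultaneously for all $\ell$-short $v,v'$.*

1. *If a fixed polynomial $\Phi$ has no monomial of degree below $r$, where $0\le r\le R$, then $|\Phi(\Delta_v,\Delta_{v'})p|\le O(\varepsilon^r)p+E$. For $r=R$, the whole right side is negligible.*
2. *Almost everywhere, $|(\partial_v-\Lambda_v)p|$ and $|(\partial_v\partial_{v'}-\Lambda_v\Lambda_{v'})p|$ are at most $n^{-3}p$.*

**Proof.** Fix two rules, and restrict to histories where both are $\ell$-short. For a monomial of degree $r\le R$, put one difference on each of $r$ factors and apply (4). The main term is $(2\varepsilon)^rp$. Every other term has one negligible factor, and its remaining factors are bounded by sums of two translates of the corresponding $p_i$. It is negligible by (3).

A monomial of degree above $R$ is a bounded combination of translates of one of degree $R$. Summing the errors over pairs of rules proves part 1.

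The polynomial $\operatorname{lg}X+\operatorname{lg}Y-\operatorname{lg}(X+Y+XY)$ has no monomial of degree below $R$. Build $v$ by adding its unit vectors in index order. Part 1 and telescoping show that $(\partial_v-\Lambda_v)p$ is negligible. Also,
$$\partial_v\partial_{v'}-\Lambda_v\Lambda_{v'}=\partial_{v'}(\partial_v-\Lambda_v)+\Lambda_v(\partial_{v'}-\Lambda_{v'}).$$
The outer operators are combinations of $O(n)$ translations with bounded coefficients. So this expression is negligible on $p$ as well, and part 2 follows. □

### A.4. Curvature at every scale

We define *sources* recursively, always using disjoint sets of bits. Let $N_0=\lfloor cg/R^{L+1}\rfloor$.

- A source of level $0$ is a product of $t$ binomial laws $\mathrm{Bin}(RN_0,1/2)$. Its matrix is $V=gI$.
- A source of level $\ell\ge1$ is the convolution of $R$ sources of level $\ell-1$ with the law of $\sum\xi_jv_j$. This sum runs over the steps in $V_\gamma$ for one label $\gamma$ of level $\ell$. Its matrix is $V=V_\gamma$.

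By (G1) and (G2), each $e_s$ occurs as at least $cg$ level-$0$ steps. To see this, remove from $S_s$ the at most $C$ other sets whose answers are within $w_0$ of $a_s$, and take $b_j\in(a_s-w_0,a_s]$. There are enough labels at every level. Hence $P=p*q$ for a source $p$ of level $L$ and some family $q$ of probability mass functions.

**Lemma A.3.** *A source $p$ of level $\ell$ is $(\ell+2)$-smooth, and Lemma A.2 applies to it for $(\ell+1)$-short vectors. Almost everywhere, simultaneously for all $\tau\in\mathbb R$ and $u\in\mathbb R^t$,*
$$(\tau+\partial_u)^2p\ \ge\ -\big(K\,u^{\mathsf T}V^{-1}u+O(n^{-2})\tau^2\big)\,p. \tag{5}$$

For ordinary derivatives and without the error term, (5) would say that the Hessian of $\log p$ is at least $-KV^{-1}$.

**Proof.** We use induction on $\ell$.

*Step 1: level $0$.* Let $p$ be a product of binomials with $N'=\Theta(g)$ trials each. Suppose $|y_s-N'/2|>\sqrt{N'}\ln n$. Moving $y_s$ toward the center by $\lfloor\sqrt{N'}\ln n/2\rfloor\le K^9$ multiplies $p$ by $e^{\Omega(\ln^2n)}$. By (3), a.e. no coordinate deviates this much.

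Near such a point, the ratio $(N'-y_s)/(y_s+1)$ of consecutive binomial probabilities is $1+O(\ln n/\sqrt g)$. It changes by $O(1/g)$ per step. This gives $2$-smoothness, since $K^2\ln n/\sqrt g=o(\varepsilon)$. It also gives
$$\eta_s:=\Lambda_{e_s}p/p=O(\ln n/\sqrt g),\qquad \Lambda_{e_s}^2p/p=O(\ln^2n/g).$$
By the product structure,
$$\frac{(\tau+\partial_u)^2p}{p}=\Big(\tau+\sum_su_s\eta_s\Big)^2+\sum_su_s^2\Big(\frac{\Lambda_{e_s}^2p}{p}-\eta_s^2\Big)\ge-\frac Kg|u|^2.$$
A level-$0$ source is a convolution of $R$ such products with $N'=N_0$, so Lemma A.2 applies to it.

*Step 2: summation by parts.* Let $\ell\ge1$. Write $f=p_1*\dots*p_R$ for the convolution of the lower sources, so that $p=\mathbb E_\xi T_{\sum\xi_jv_j}f$. The $p_i$ are $(\ell+1)$-smooth, so Lemma A.2 applies to both $f$ and $p$.

Given $u$, put $\theta_j=v_j^{\mathsf T}V^{-1}u$. Then
$$u=\sum_j\theta_jv_j,\qquad|\theta|^2=u^{\mathsf T}V^{-1}u.$$
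Let $Z=|\tau|+\sum_j|\theta_j|$, so $Z^2\le2\tau^2+2n|\theta|^2$. Write $\Lambda_j=\Lambda_{v_j}$ and $\chi_j=2\xi_j-1$.

Expand $x\coth(x/2)=\sum_r\psi_rx^r$. Then $\psi_0=2$ and, crucially, $\psi_1=0$. Put $\Psi_j=\sum_{r\le R}\psi_r\Lambda_j^r$. Up to monomials of degree at least $R$ in $\Delta_{v_j}$,
$$\Lambda_j\,\frac{T_{v_j}+1}{2}=\Psi_j\,\frac{T_{v_j}-1}{2}.$$
The two fractions equal $\mathbb E\,T_{\xi_jv_j}$ and $\mathbb E\,\chi_jT_{\xi_jv_j}$. Apply this identity to the linear and off-diagonal terms of the square. This gives
$$\Big(\tau+\sum_j\theta_j\Lambda_j\Big)^2p=\mathbb E_\xi\,T_{\sum\xi_jv_j}\Big(\tau+\sum_j\theta_j\chi_j\Psi_j\Big)^2f+\sum_j\theta_j^2(\Lambda_j^2-\Psi_j^2)\,p, \tag{6}$$
with error at most $Z^2E$. The error bound follows from Lemma A.2(1) for $f$ and from (3). Restoring the averages over one or two omitted bits costs a factor of at most $4$.

By Lemma A.2(1), the last sum in (6) is at least $-|\theta|^2(O(p)+E)$.

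*Step 3: the square is almost nonnegative.* Fix $\xi$. Realize each power $\Lambda_j^r$ in $\Psi_j$ by applying $\Lambda_j$ once to each of $p_1,\dots,p_r$. Let $\Lambda_\ast$ denote the identity operator.

The terms of $\tau+\sum_j\theta_j\chi_j\Psi_j$ are then indexed by $R$-tuples $\iota$:

- the tuple $(\ast,\dots,\ast)$, with coefficient $\zeta_\iota=\tau+2\sum_j\theta_j\chi_j$;
- tuples $(j,\dots,j,\ast,\dots,\ast)$ with $r\ge2$ copies of $j$, with coefficient $\zeta_\iota=\theta_j\chi_j\psi_r$.

The square applied to $f$, evaluated at $y$, equals
$$\sum_{y_1+\dots+y_R=y}\ \sum_{\iota,\iota'}\zeta_\iota\zeta_{\iota'}\prod_{i=1}^R(\Lambda_{\iota_i}\Lambda_{\iota'_i}p_i)(y_i). \tag{7}$$

Call $y_i$ *regular* if $p_i(y_i)>0$ and the following hold there for $p_i$: inequality (5), Lemma A.2(2), and the bounds $|\Lambda_jp_i|=O(\varepsilon)p_i$ and $|\Lambda_j\Lambda_{j'}p_i|=O(\varepsilon^2)p_i$. Almost every point is regular.

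Consider the terms of (7) in which some $y_i$ is irregular, for fixed $j,j'$. That factor is at most $O(p_i)+E$ on the irregular set, and so is negligible. The other factors are bounded combinations of translates. By (3), all these terms together contribute at most $Z^2E$ to (6).

Now suppose all $y_i$ are regular. Define the matrix
$$Q_i(j,j')=\frac{\Lambda_j\Lambda_{j'}p_i(y_i)}{p_i(y_i)},$$
where the indices may also equal $\ast$. Let $V_i$ be the matrix of $p_i$. Put $G_i(j,j')=K\,v_j^{\mathsf T}V_i^{-1}v_{j'}$, with zero row and column at $\ast$. By (G3),
$$G_i\succeq0,\qquad\|G_i\|=O(K^3),\qquad G_i(j,j)=O(K^2/g)=O(\varepsilon^2).$$
By (5) and Lemma A.2(2) for $p_i$, the matrix $A_i=Q_i+G_i+O(n^{-2})I$ is positive semidefinite. Its diagonal entries are $O(\varepsilon^2)$, except for an $O(1)$ entry at $\ast$.

Divide the inner sum of (7) by $\prod_ip_i(y_i)$, and replace each $Q_i$ by $A_i-G_i$. This costs $O(n^{-2})Z^2$. Now expand the product. The term containing only $A_i$'s is nonnegative by Fact 5.2.

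Any other term contains some $G_i$, so the tuple $(\ast,\dots,\ast)$ does not contribute to it. All remaining tuples begin with two copies of some $j$. One of the first two positions differs from $i$, and its matrix has diagonal $O(\varepsilon^2)$ on these tuples.

Hence the entrywise product over all positions other than $i$ is positive semidefinite with diagonal $O(\varepsilon^2)$. As a matrix indexed by tuples, $G_i$ has norm at most $R\|G_i\|$. By Fact 5.2, the term has absolute value
$$O(\varepsilon^2K^3)|\theta|^2=O(|\theta|^2).$$

Altogether, (6) is at least $-O(|\theta|^2+n^{-2}Z^2)p-Z^2E$, with $E$ independent of $\tau$ and $u$. Almost everywhere $E\le n^{-2}p$, and Lemma A.2(2) lets us replace $\sum_j\theta_j\Lambda_j$ by $\partial_u$ at cost $n^{-3}Z^2p$. Since $K$ exceeds any constant for large $n$, this proves (5).

*Step 4: curvature implies smoothness.* Let $v$ be $(\ell+1)$-short. Almost everywhere,
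$$d_1:=\Delta_vp/p=O(\varepsilon),\qquad d_2:=\Delta_v^2p/p=O(\varepsilon^2),$$
and
$$\partial_vp/p=d_1+O(\varepsilon^2),\qquad \partial_v^2p/p=d_2+O(\varepsilon^3).$$
Also $K\,v^{\mathsf T}V^{-1}v=O(K^2/g)=O(\varepsilon^3)$. Taking $u=v$ and $\tau=-d_1$ in (5) gives $d_2-d_1^2\ge-O(\varepsilon^3)$.

Now $p(y)p(y-2v)-p(y-v)^2=(d_2-d_1^2)p(y)^2$. Recenter this identity at $y-v$. The exceptional set stays negligible, by (3) and $T_vp\le2p+E$. Thus, outside a negligible set $\mathcal E$,
$$p(y+v)\,p(y-v)\ge(1-O(K^{-12}))\,p(y)^2. \tag{8}$$

Put $\varepsilon_0=K^{-11/2}$, and suppose $p(y+v)>(1+\varepsilon_0)p(y)>0$. Follow the ray $y+\nu v$ for $K^6$ steps. Until the ray meets $\mathcal E$, (8) keeps every successive ratio above $1+\varepsilon_0/2$. Therefore
$$p(y)\le\sum_{\nu=1}^{K^6}(p\mathbf 1_{\mathcal E})(y+\nu v)+e^{-\sqrt K/3}\,p(y+K^6v).$$
The right side is negligible by (3). The same argument applies to $-v$.

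Outside $\mathcal E$, (8) shows that a drop by more than a factor $1+2\varepsilon_0$ in one direction forces a rise by more than $1+\varepsilon_0$ in the other. So, a.e., every $(\ell+1)$-short move changes $p$ by at most a factor $1+2\varepsilon_0$.

Finally, split an $(\ell+2)$-short vector into at most $K$ consecutive $(\ell+1)$-short pieces. Their partial sums are elementary. If no intermediate point is exceptional, the total factor is at most $(1+2\varepsilon_0)^K\le1+\varepsilon$. Otherwise $p(y)$ is at most twice the mass of the first exceptional point, which is negligible by (3). Hence $p$ is $(\ell+2)$-smooth. □

### A.5. Completing the proof

Write $P=p*q$, where $p$ is a source of level $L$.

*Part 1.* Apply (4) twice and convolve with $q$. For all elementary $v,v'$,
$$|T_{\pm v\pm v'}P-P|\le5\varepsilon P+E.$$
Almost everywhere $E\le\varepsilon P$. By (1) and Lemma A.1, the weighting $\omega(h,y)=\omega_h\mathbf 1[y=y_h]$ is feasible in the definition of $\|\cdot\|_{P,d}$ after division by a constant. So the non-flat histories have total probability $O(n^B\varepsilon^R)$.

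*Part 2.* Write $\Delta=\Delta_{e_t}$ and $\operatorname{lg}(X)=X\,\Theta(X)$, where $\Theta(0)=1$. Put $F=\Theta(\Delta)^2P$.

The matrix of $p$ is at least $\Omega(gK^L)I\succeq\Omega(k/K)I$. Use (5) with $\tau=0$ and $u=e_t$, use Lemma A.2(1) at exceptional points, and convolve with $q$. Together with Lemma A.2(1) for $\Theta^2-1$, this gives everywhere
$$\Delta^2F\ge-O(K^2/k)P-E,\qquad|F-P|\le O(\varepsilon)P+E.$$

Let $\mu$ and $\bar E$ be the sums of $P$ and $E$ along the line $y_h+\mathbb Ze_t$. Second differences sum to zero along this line, so on it
$$|\Delta F|\le O(K^2/k)\mu+\bar E.$$
Compare $F(y_h)$ with its average over $\lceil\sqrt k/K\rceil$ consecutive points of the line. This yields
$$P_h(y_h)\le O(K/\sqrt k)\,\mu+O(n)\,\bar E.$$
Every history in part 2 therefore satisfies $P_h(y_h)=O(n)\bar E$.

For a $d$-shift $z$, we have $W_h(\nu e_t+z(h))=0$ unless $|\nu|=O(n)$. By Lemma A.1, the weighting $\omega_h\mathbf 1[y\in y_h+\mathbb Ze_t]$ is thus feasible after division by $O(n)$. The histories in part 2 have total probability $O(n^{B+2}\varepsilon^R)$.

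Since $\varepsilon=\Theta(n^{-\alpha/4})$ and $B$ does not depend on $R$, any $R>4(B+D+3)/\alpha$ proves both parts. □
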